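# Optimal Ancestor-Independent Feature Reduction for Tree Structured Group Lasso on Deep Gaussian Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The MLFre rule of Wang and Ye screens tree structured group Lasso (TGL) by testing each node, independently of its ancestors, against a ball that contains the dual optimum. We determine how much any such rule can achieve on a complete binary tree with one standard Gaussian feature per node and unit weights below the root. In this model, the hierarchical projection has a phase transition at a dual norm $\sigma$. Consider a fixed ball of radius $r\to0$ whose center $\mathbf o$ satisfies $|\|\mathbf o\|-\sigma|\le r/2$, and let $\varepsilon=(\|\mathbf o\|+r)^2-\sigma^2\asymp r$. Every safe ancestor-independent rule retains an expected fraction of at least $\exp(-(\kappa+o(1))/\sqrt\varepsilon)$ of the features, where $\kappa>0$ is an absolute constant. We give a linear-time rule that attains this bound, including the constant $\kappa$, when the sample size is $o(1/r)$ and the depth exceeds a constant times $r^{-1/2}$. MLFre retains an expected fraction of at least $r^2/6$. Thus, in this model, its reduction factor can be improved from at most polynomial in $1/r$ to stretched exponential, and no further without consulting the ancestors.

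## 1 Introduction

Tree structured group Lasso (TGL) [8, 16] penalizes nested groups of features, so that a feature enters the model only together with its ancestors. Its proximal operator can be computed in one pass over the tree [8], but regression with many features remains expensive.

*Safe screening* [17] lowers this cost by discarding features that provably vanish in the solution. It works from a region, usually a ball, that contains the dual optimum. Wang and Ye [14] developed the first such rule for TGL, called MLFre. Their hierarchical projection allows a node to be tested without reference to its ancestors. On Gaussian designs with trees of depth three, they observed rejection ratios that approach 100% as the dimension grows. Later work obtained balls from duality gaps [10], bounded the time needed to identify the active set [11], and treated general overlaps [2]. These results do not say how many features can be discarded with a ball of a given radius.

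In this paper, we answer this question for deep binary trees with Gaussian features and unit weights below the root. We call a rule *local* if, like MLFre, it tests a node from the ball and the subtree of that node alone. We study balls of radius $r$ centered within $r/2$ of a critical sphere, which they overshoot in squared norm by $\varepsilon\asymp r$. With $N$ samples, $p$ features and $d$ levels, our results are as follows, where $\kappa$ and $\tau$ are absolute constants.

| Rule | Expected fraction retained | Conditions |
|---|---|---|
| MLFre | at least $r^2/6$ | $r\le1/4$ |
| Any safe local rule, at any cost | at least $e^{-(\kappa+o(1))/\sqrt\varepsilon}$ | $r\to0$ |
| Algorithm 1, at cost $O(Np)$ | $e^{-(\kappa+o(1))/\sqrt\varepsilon}$ | $Nr\to0$, $d\ge\tau/\sqrt\varepsilon$ |

The critical sphere needs no fine tuning. For fixed $N$, a fixed nonzero response and any sufficiently small regularization parameter, the dual optimum approaches this sphere with probability bounded away from zero as $d\to\infty$ (Section 6).

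There are two technical challenges. The first is to analyze the hierarchical projection on random data (Section 3). It is a Euclidean relative of the Derrida–Retaux recursion [6] and of parking on the binary tree [1]. For the former, a singularity $\exp(-\varepsilon^{-1/2+o(1)})$ was proved in [4], and precise asymptotics are known for a variant that reduces to a planar map [18]. The analyses in [1, 4] use generating functions of integer-valued sums, which are not available for our recursion. We instead construct an eigenfunction of the linearized recursion and obtain a scalar Riccati equation. The resulting slow passage is the tangent bifurcation mechanism of [12]. The observation that the mean is either bounded or explosive comes from the parking and Derrida–Retaux literature [1, 4].

The second challenge is to attain the constant $\kappa$, since losing any constant factor in the radius changes the exponent. Our rule treats the radial direction by monotonicity and propagates the first-order tangential terms exactly, in the spirit of affine arithmetic [5] (Section 5). All proofs are in the supplement.

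**Notation**: $\mathbb B(\mathbf o,r)$ is a closed Euclidean ball and $Z$ is a standard Gaussian variable. We write $\preceq$ for stochastic order and $\Rightarrow$ for weak convergence. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Let $g(s)=(\sqrt s-1)^2$ for $s\ge1$ and $g(s)=0$ for $s<1$. This function is convex and nondecreasing, with $g'(s)=1-s^{-1/2}$ for $s\ge1$.

## 2 Basics

We first specify the model.

**Definition 1.** *The Gaussian tree with $d$ levels is the complete binary tree with $p=2^d-1$ vertices. Leaves have height $1$ and the root has height $d$. Each vertex $v$ carries a column $\mathbf x_v$ of $\mathbf X\in\mathbb R^{N\times p}$, whose entries are i.i.d. standard Gaussian. The group $G_v$ consists of $v$ and its descendants. The root has a fixed weight $w\ge1$, and the TGL problem is*
$$\min_\beta\ \tfrac12\|\mathbf y-\mathbf X\beta\|^2+\lambda\Big(w\|\beta\|+\sum_{v\ne\mathrm{root}}\|\beta_{G_v}\|\Big).$$

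For $\mathbf z\in\mathbb R^p$, define from the leaves upward
$$S_v(\mathbf z)=z_v^2+\sum_{u\text{ child of }v}g(S_u(\mathbf z)).\tag{1}$$
This is the scalar form of the hierarchical projection; see also [8, 15]. Let $\mathcal B_u$ be the unit ball in the coordinates $G_u$. Put $\mathcal A_v=\sum_{u\in G_v}\mathcal B_u$ and $\mathcal C_v=\sum_{u\in G_v\setminus\{v\}}\mathcal B_u$.

**Lemma 2.** [14, Sections 2–4] *The following hold:*

(i): *$S_v(\mathbf z)=\operatorname{dist}^2(\mathbf z_{G_v},\mathcal C_v)$ and $g(S_v(\mathbf z))=\operatorname{dist}^2(\mathbf z_{G_v},\mathcal A_v)$.*

(ii): *The dual optimum $\theta^*$ is the projection of $\mathbf y/\lambda$ onto the convex set $\mathcal F=\{\theta:S_{\rm root}(\mathbf X^T\theta)\le w^2\}$.*

(iii): *For a non-root $v$, if $S_v(\mathbf X^T\theta^*)<1$, then every solution vanishes on $G_v$. This holds whatever the rest of the tree is.*

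Given $\theta^*\in\mathbb B(\mathbf o,r)$, MLFre rejects $v$ if
$$\sup\{S_v(\zeta):\|\zeta-\mathbf X_{G_v}^T\mathbf o\|\le r\|\mathbf X_{G_v}\|_2\}<1.\tag{MLFre}$$
This is a relaxation of the test
$$\max\{S_v(\mathbf X^T\theta):\theta\in\mathbb B(\mathbf o,r)\}<1.\tag{Ideal}$$

**Definition 3.** *A rule is local if its decision at a non-root vertex $v$ depends only on the ball and on the subtree at $v$, with its weights and columns. It is safe if rejecting $v$ implies that all solutions vanish on $G_v$, in every TGL instance that contains this subtree and has its dual optimum in the ball. A feature $v$ is retained if no non-root vertex on the path from $v$ to the root, including $v$, is rejected. We denote the fraction of retained features by $\mathcal R$.*

Up to ties, (Ideal) is the best safe local rule.

**Lemma 4.** *A safe local rule cannot reject $v$ if $S_v(\mathbf X^T\theta)>1$ for some $\theta$ in the ball.*

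## 3 A Phase Transition of the Hierarchical Projection

For a fixed $\theta$ with $\|\theta\|^2=t$, the entries of $\mathbf X^T\theta$ are i.i.d. $N(0,t)$. For later use, we also allow a constant $\delta\ge0$ to be added to every $z_v^2$ in (1). The law $\mu_n^{t,\delta}$ of $g(S_v)$ at height $n$ then satisfies
$$\mu_{n+1}^{t,\delta}=\text{law of }g(F+F'+tZ^2+\delta),\qquad F,F'\sim\mu_n^{t,\delta},\tag{2}$$
where $F,F',Z$ are independent and $\mu_0^{t,\delta}$ is the point mass at $0$. These laws increase stochastically in $n$, $t$ and $\delta$.

Let $\sigma^2$ be the supremum of those $t$ for which the means of $\mu_n^{t,0}$ are bounded in $n$. For $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon$, write
$$\mu_n=\mu_n^{\sigma^2,0},\qquad\tilde\mu_n=\mu_n^{\sigma^2+\varepsilon,\delta},\qquad T=\min\{n:\tilde\mu_n\text{ has mean}>6\}.$$

**Lemma 5.** *Let $m_*=3+2\sqrt2<6$. The following hold:*

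(i): *$1/3\le\sigma^2\le2$.*

(ii): *The laws $\mu_n$ increase to a fixed point $\mu$ of (2), with mean at most $m_*$ and $\mu(\{0\})>0$.*

(iii): *$T<\infty$. For $k\ge0$, the mean of $\tilde\mu_{T+k}$ is at least $6(1.01)^k$, and $\tilde\mu_{T+k}(\{0\})\le\frac12(1.01)^{-k}$.*

Thus, vertices far above height $T$ can almost never be rejected. The next result locates this height and shows that the tree looks critical below it.

**Theorem 6.** *There is an absolute constant $\tau\in(0,\infty)$ such that, as $\varepsilon\to0$ with $\delta=o(\varepsilon)$, the following hold:*

(i): *$\sqrt\varepsilon\,T\to\tau$.*

(ii): *$\tilde\mu_{\lfloor s/\sqrt\varepsilon\rfloor}\Rightarrow\mu$ for every $s\in(0,\tau)$.*

A feature survives only if every test on its path fails. We therefore need the probability of a long path of failures.

**Theorem 7.** *There is an absolute constant $q\in[1/2,1)$ with the following properties. Run the recursion with parameters $(\sigma^2+\varepsilon,\delta)$, where $\varepsilon\to0$ and $\delta=o(\varepsilon)$.*

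(i): *For any $d$, the expected fraction of vertices $v$ with $S_u>1$ at every $u$ on the path from $v$ to the root is at least $q^{(\tau+o(1))/\sqrt\varepsilon}$.*

(ii): *Fix $s\in(0,\tau)$, let $n=\lfloor s/\sqrt\varepsilon\rfloor\le d$, and let $0\le\eta\to0$. The expected fraction of vertices $v$ with $S_u\ge1-\eta$ at every $u$ of height at most $n$ on that path is at most $q^{(s+o(1))/\sqrt\varepsilon}$.*

We define
$$\kappa=\tau\log(1/q)>0.$$
Sections B and C of the supplement characterize $\tau$ and $q$ in terms of $\mu$. We do not evaluate them numerically.

**Remark 1.** *For $w=1$, the proximal operator of the penalty maps $z_v$ to $z_v\prod_ug'(S_u(\mathbf z))$, where $u$ runs over the path from $v$ to the root [8]. By Theorem 7, when it is applied to Gaussian noise of variance $\sigma^2+\varepsilon$ and $d\ge\tau/\sqrt\varepsilon$, its expected support size is $p\exp(-(\kappa+o(1))/\sqrt\varepsilon)$.*

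## 4 Lower Bounds for MLFre and for All Local Rules

We now specify the balls under study. Section 6 shows how they arise.

**Definition 8.** *A ball $\mathbb B(\mathbf o,r)$ is near-critical if $0<r\le1/4$ and $|\|\mathbf o\|-\sigma|\le r/2$. Its overshoot is $\varepsilon=(\|\mathbf o\|+r)^2-\sigma^2$.*

By Lemma 5(i), such a ball has $\|\mathbf o\|>r$ and $r/2\le\varepsilon\le5r$.

**Theorem 9.** *For the Gaussian tree, the following hold uniformly in $N$ and $d$:*

(i): *For any radius $r\le1/4$ and any center, MLFre has $\mathbb E\mathcal R\ge r^2/6$.*

(ii): *For deterministic near-critical balls with $r\to0$, every safe local rule has*
$$\mathbb E\mathcal R\ge\exp\big(-(\kappa+o(1))/\sqrt\varepsilon\big).$$

The two bounds have different causes. The spectral norm in (MLFre) grows with the size of the group, so MLFre stops rejecting at a height of about $2\log_2(1/r)$. The test (Ideal) is obstructed only near height $\tau/\sqrt\varepsilon$.

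## 5 The Proposed Multi-Layer Rule

We develop a rule that matches Theorem 9(ii) in three steps.

**Step 1** We rescale the ball into a flat disc that touches it at its outermost point.

**Step 2** We propagate the gradient of $S_v$ along this disc exactly.

**Step 3** We bound the remainder by a second run of (1) with small added inputs.

**Algorithm 1** Tangential Multi-Layer Screening.

**Input:** $\mathbf X$, the tree, and a ball $\mathbb B(\mathbf o,r)$ with $\|\mathbf o\|>r$.

1. Set $\hat{\mathbf o}=\mathbf o/\|\mathbf o\|$, $\ \Pi=\mathbf I-\hat{\mathbf o}\hat{\mathbf o}^T$, $\ \mathbf z=(\|\mathbf o\|+r)\mathbf X^T\hat{\mathbf o}$, and $\bar r=r\frac{\|\mathbf o\|+r}{\|\mathbf o\|-r}$.
2. From the leaves upward, with sums over the children $u$ of $v$, compute
$$s_v=z_v^2+\sum_ug(s_u),\qquad\mathbf b_v=z_v\Pi\mathbf x_v+\sum_ug'(s_u)\mathbf b_u,$$
$$\bar s_v=z_v^2+2\bar r^2\|\Pi\mathbf x_v\|^2+\sum_u\Big(g(\bar s_u)+\frac{16\bar r^2\|\mathbf b_u\|^2}{\max(s_u,1)}\Big).$$
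3. Reject each non-root $v$ with $\frac12(s_v+\bar s_v)+2\bar r\|\mathbf b_v\|<1$.

The algorithm uses $O(Np)$ operations, the same order as forming $\mathbf X^T\mathbf o$. It needs no spectral norms.

**Theorem 10.** *For Algorithm 1, the following hold:*

(i): *It is local and safe for every matrix $\mathbf X$.*

(ii): *On the Gaussian tree, for deterministic near-critical balls with $Nr\to0$ and $d\ge\tau/\sqrt\varepsilon$,*
$$\mathbb E\mathcal R=\exp\big(-(\kappa+o(1))/\sqrt\varepsilon\big).$$
*The same formula holds for (Ideal).*

**Remark 2.** *Take $d=\lceil\tau/\sqrt\varepsilon\rceil$, so that $r\asymp1/\log^2p$, and let $N=o(\log^2p)$. In expectation, Algorithm 1 retains $p^{1-\log_2(1/q)+o(1)}$ features, while MLFre retains at least $cp/\log^4p$.*

## 6 Balls Around the Dual Optimum

In practice, the center depends on the data. For fixed $N$ and deep trees, the next result shows that this dependence is harmless and that the dual optimum is drawn to the critical sphere.

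**Theorem 11.** *Fix $N$ and $w$, and let $d\to\infty$. The following hold:*

(i): *For each $\eta>0$, we have $\mathcal F\subseteq\mathbb B(0,\sigma+\eta)$ with probability tending to $1$. If $\mathbf y$ and $\lambda<\|\mathbf y\|/\sigma$ are fixed, then $\|\theta^*\|\ge\sigma$ with probability at least $\max\{\mu(\{0\}),1-14/w^2\}$.*

(ii): *Fix $r\le1/4$. For (Ideal) and for Algorithm 1, $\sup_{\mathbf o}|\mathcal R(\mathbf o)-\mathbb E\mathcal R(\mathbf o)|\to0$ in probability. The supremum is over all centers of near-critical balls of radius $r$.*

(iii): *The fraction of features that are nonzero in some solution, for some $(\mathbf y,\lambda)$, tends to $0$ in probability.*

When both events in (i) occur with $\eta=r/4$, every ball of radius $r$ centered within $r/4$ of $\theta^*$ is near-critical. By (ii), the rates of Theorems 9(ii) and 10(ii) then apply to these data-dependent balls, with $d\to\infty$ first and $r\to0$ second.

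**Remark 3.** *By (iii), for fixed $N$ and $r$, almost all features retained from a near-critical ball are inactive. Hence the total rejection ratio of a safe local rule stays bounded away from 100% as $d\to\infty$. Part (iii) also shows that locality cannot be dropped from Theorem 9(ii).*

## 7 Conclusion

In this paper, we identify the optimal reduction rate of safe local rules for near-critical balls on deep Gaussian binary trees, in the regime $Nr\to0$. The rate is set by a phase transition of the hierarchical projection. A linear-time rule attains it with the exact constant in the exponent, while MLFre falls short by a superpolynomial factor. We treat the radius as a free parameter, as for balls built from a duality gap, and we do not estimate the radius of the sequential ball of [14]. Other weight sequences and larger sample sizes remain open.

## References

[1] D. Aldous, A. Contat, N. Curien, and O. Hénard. Parking on the infinite binary tree. *Probability Theory and Related Fields*, 2023.

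[2] Y. Bai, C. Poon, and J. Liang. Adaptive dimension reduction for overlapping group sparsity. arXiv:2601.20697, 2026.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] X. Chen, V. Dagard, B. Derrida, Y. Hu, M. Lifshits, and Z. Shi. The Derrida–Retaux conjecture on recursive models. *Annals of Probability*, 2021.

[5] L. H. de Figueiredo and J. Stolfi. Affine arithmetic: concepts and applications. *Numerical Algorithms*, 2004.

[6] B. Derrida and M. Retaux. The depinning transition in presence of disorder: a toy model. *Journal of Statistical Physics*, 2014.

[7] M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

[8] R. Jenatton, J. Mairal, G. Obozinski, and F. Bach. Proximal methods for hierarchical sparse coding. *Journal of Machine Learning Research*, 2011.

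[9] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

[10] E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap Safe screening rules for sparsity enforcing penalties. *Journal of Machine Learning Research*, 2017.

[11] E. Ndiaye, O. Fercoq, and J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.

[12] Y. Pomeau and P. Manneville. Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics*, 1980.

[13] G. Stengle and J. Yukich. Some new Vapnik–Chervonenkis classes. *Annals of Statistics*, 1989.

[14] J. Wang and J. Ye. Multi-layer feature reduction for tree structured group Lasso via hierarchical projection. In *NIPS*, 2015.

[15] X. Yan and J. Bien. Hierarchical sparse modeling: a choice of two group Lasso formulations. *Statistical Science*, 2017.

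[16] P. Zhao, G. Rocha, and B. Yu. The composite absolute penalties family for grouped and hierarchical variable selection. *Annals of Statistics*, 2009.

[17] L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*, 2012.

[18] Near-critical asymptotics and duality in the generalized Derrida–Retaux model. arXiv:2612.43589.

# Supplement

We use two standard facts from [3].

- A $\sqrt t$-Lipschitz function of a standard Gaussian vector has variance at most $t$. It exceeds its mean by more than $x$ with probability at most $e^{-x^2/(2t)}$.
- Nondecreasing functions of independent variables are nonnegatively correlated (the association inequality).

## A Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $\mathbf z=\mathbf X_{G_v}^T\theta$, let $\mathbf a$ be its projection onto $\mathcal A_v$, and put $\beta=\mathbf z-\mathbf a$. By Lemma 2(i), $\beta\ne0$. The point $\mathbf a$ maximizes $\langle\beta,\cdot\rangle$ over $\mathcal A_v$, so it is a subgradient at $\beta$ of the penalty of the subtree.

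Attach the subtree to a new root with weight $\|\beta\|$ and a zero column. The root penalty has gradient $\beta$ at $\beta$. Hence $\mathbf z=\mathbf a+\beta$ is a subgradient of the full penalty. For $\lambda=1$ and $\mathbf y=\mathbf X_{G_v}\beta+\theta$, the pair $(\beta,\theta)$ satisfies the KKT conditions. Rejecting $v$ is therefore unsafe. ∎

*Proof of Lemma 5.* By induction on (1), with or without $\delta$, both $\sqrt{S_v}$ and $\sqrt{g(S_v)}$ are $1$-Lipschitz in $\mathbf z$. Their variances are thus at most $t$.

Let $m_n$ be the mean of $\mu_n^{t,\delta}$. Jensen's inequality gives $m_{n+1}\ge g(2m_n+t)$. The ratio $g(2m)/m=(\sqrt2-m^{-1/2})_+^2$ is nondecreasing. It exceeds $1$ exactly when $m>m_*$, and it exceeds $1.01$ when $m\ge6$. So a bounded sequence $(m_n)$ stays below $m_*$.

(i) A finite limit $m$ satisfies $\sqrt m+1\ge\sqrt{2m+t}$, which gives $t\le1+2\sqrt m-m\le2$. Conversely, let $t=1/3$ and $\delta=0$, and suppose that $m_n\le1/3$. Then $\mathbb ES_v\le1$ at height $n+1$, so $m_{n+1}\le\operatorname{Var}\sqrt{S_v}\le1/3$.

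(ii) By continuity in $t$, every $\mu_n$ has mean at most $m_*$. Monotone convergence gives the fixed point $\mu$. The minimum $x$ of its support satisfies $x=g(2x)$, so $x\in\{0,m_*\}$. The support is unbounded and the mean is at most $m_*$, so $x=0$. Hence $F+F'+\sigma^2Z^2<1$ has positive probability.

(iii) The definition of $\sigma$ gives $T<\infty$, and the growth of the means was shown above. By Cauchy–Schwarz, $\mathbb P(F=0)\le\operatorname{Var}(\sqrt F)/\mathbb EF\le3/\mathbb EF$. ∎

## B Proof of Theorem 6

Let $\mathcal M$ be the set of laws on $[0,\infty)$ with $\mathbb P(\sqrt F>3+x)\le e^{-x^2/6}$ for all $x\ge0$. By Gaussian concentration, $\mathcal M$ contains $\mu$, every $\mu_n$, and every $\tilde\mu_n$ with $n<T$.

Put $\xi=\sigma^2Z^2$ and $c_0=\mathbb Eg'(\xi)\in(0,1)$. Define
$$Jf(s)=g'(s)f(g(s)),\qquad K_\nu f(x)=\mathbb E\,Jf(x+F+\xi)\quad(F\sim\nu),\qquad K=K_\mu.$$
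Note that $K_\nu1\ge c_0$.

For $\nu\preceq\tilde\nu$ in $\mathcal M$, the *tail difference* is $D(x)=\tilde\nu((x,\infty))-\nu((x,\infty))\ge0$. We write $\langle f,D\rangle=\int_0^\infty fD\,dx$. If $\psi'=f$, this equals $\int\psi\,d\tilde\nu-\int\psi\,d\nu$.

Apply one step of (2) to $\nu$ with noise $\xi$, and to $\tilde\nu$ with noise $\xi+\varepsilon Z^2+\delta$. Let $D^+$ be the new tail difference. Since $(\psi\circ g)'=Jf$, replacing the three summands one at a time gives
$$\langle f,D^+\rangle=\langle(K_\nu+K_{\tilde\nu})f,D\rangle+\mathbb E\int_0^{\varepsilon Z^2+\delta}Jf(\tilde F+\tilde F'+\xi+s)\,ds,\tag{3}$$
where $\tilde F,\tilde F'\sim\tilde\nu$. All terms are finite if $f$ grows at most exponentially in $\sqrt x$.

### B.1 An eigenfunction

**Lemma 12.** *Let $a=3/(c_0\mathbb E\min(\xi,1))$. There are $\Lambda>0$ and an absolutely continuous $h$ with $h(0)=1$, $\ 0\le h'(x)\le ah(x)/\sqrt x$, and $2Kh=\Lambda h$.*

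*Proof.* The absolutely continuous functions with $f(0)=1$ and $0\le f'\le af/\sqrt x$ form a convex set $\mathcal H$. It is compact under locally uniform convergence, and its members satisfy $1\le f\le e^{2a\sqrt x}$.

Let $f\in\mathcal H$. The function $Jf$ is locally Lipschitz and vanishes on $[0,1]$. For $s>1$, the identity $g'(s)=\sqrt{g(s)/s}$ gives
$$\tfrac12s^{-3/2}\le(Jf)'(s)\le\tfrac12s^{-3/2}f(g(s))+as^{-1/2}Jf(s).\tag{4}$$
Let $W=F+\xi$ with $F\sim\mu$, and let $Y=\max(1,x+W)$. The association inequality gives $Kf(x)\ge c_0\mathbb Ef(g(x+W))$. Each term on the right of (4) is a decreasing function times an increasing one. A second use of the association inequality therefore yields
$$0\le\frac{(Kf)'(x)}{Kf(x)}\le\frac{\mathbb EY^{-3/2}}{2c_0}+a\,\mathbb EY^{-1/2}.$$

Put $\bar x=\max(1,x)$ and $Y_0=\max(1,x+\min(\xi,1))$. Then $\bar x\le Y_0\le\min(Y,2\bar x)$, and
$$x^{-1/2}-Y^{-1/2}\ge\tfrac12(Y_0-x)Y_0^{-3/2}\ge\tfrac16\min(\xi,1)\,\bar x^{-3/2}.$$
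Since $Y^{-3/2}\le\bar x^{-3/2}$, the choice of $a$ gives $(Kf)'/Kf\le a/\sqrt x$.

Thus $f\mapsto Kf/Kf(0)$ maps $\mathcal H$ into itself. It is continuous by dominated convergence, so the Schauder–Tychonoff theorem provides a fixed point. ∎

Fix $L>2a$ with $e^{-L}\le c_0/8$, and let $V(x)=e^{L\sqrt x}$. We have
$$V(g(s))\le e^{-L}V(s)+1,\qquad\sqrt{x+W}-\sqrt x\le\min\{\sqrt W,\ W/(2\sqrt x)\}.$$
By dominated convergence, there is $x_0>0$ such that
$$\mathbb E\,V^i(g(x+W))\le\frac{c_0}4V^i(x)+C\,\mathbf 1\{x\le x_0\},\qquad i=1,2.\tag{5}$$
This holds uniformly over $0\le W\le F+3Z^2+1$ with the law of $F$ in $\mathcal M$.

### B.2 Reduction to scalar recursions

Let $\Delta_n$ be the tail difference of $(\mu_n,\mu)$, and let $D_n$ be that of $(\mu_n,\tilde\mu_n)$. Put
$$e_n=\langle h,\Delta_n\rangle,\qquad u_n=\langle h,D_n\rangle.$$
Since $h\ge1$, the mean of $\tilde\mu_n$ is at most $m_*+u_n$. Hence
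$$u_n\le6-m_*\quad\text{implies}\quad n<T.\tag{6}$$

For $n<T$, equations (3) and (5) give
$$\langle1,D_{n+1}\rangle\ge2c_0\langle1,D_n\rangle+c\varepsilon,\qquad\langle V^2,D_{n+1}\rangle\le\tfrac{c_0}2\langle V^2,D_n\rangle+C\langle1,D_n\rangle+C\varepsilon.\tag{7}$$
The same inequalities hold for $\Delta_n$ without the terms in $\varepsilon$. We have $D_0=0$ and $\Delta_0\ne0$. Induction therefore gives $e_n>0$ and
$$\langle1,D\rangle\le\langle h,D\rangle\le\langle V^2,D\rangle\le C\langle1,D\rangle\tag{8}$$
for every $D$ among the $\Delta_n$ and the $D_n$ with $n\le T$.

Let $\Psi(s)=\mathbb E(Jh)'(s+\xi)$. By (4), $\Psi$ is positive and $\Psi(x+y)\le CV(x)V(y)$. It is continuous because $\xi$ has a density with an exponential tail. Define
$$Q(D,D')=\iint\Psi(x+y)D(x)D'(y)\,dx\,dy.$$
By (8), each of our tail differences has at least half of its mass in a fixed compact interval. Therefore
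$$Q(D,D')\asymp\langle h,D\rangle\langle h,D'\rangle.$$
Moreover, $(K_{\tilde\nu}-K_\nu)h(x)=\int\Psi(x+y)D(y)\,dy$. Taking $f=h$ in (3), we obtain
$$e_{n+1}=\Lambda e_n-Q(\Delta_n,\Delta_n),\tag{9}$$
$$u_{n+1}=\Lambda u_n-2Q(\Delta_n,D_n)+Q(D_n,D_n)+\gamma_n\qquad(n<T),\tag{10}$$
where $\gamma_n\asymp\varepsilon$ is the last term of (3).

We claim that $\Lambda=1$. Since $e_n\downarrow0$, equation (9) gives $\Lambda=\lim e_{n+1}/e_n\le1$. If $\Lambda<1$, then for small $\varepsilon$ equation (10) gives $u_n=O(\varepsilon)$ for all $n\le T$. This contradicts (6) at $n=T$.

Now (9) gives $e_n\le C/n$, and (10) gives $u_{n+1}\ge(1-C/n)u_n+c\varepsilon$. Also, $u_n\ge c\varepsilon$ for $1\le n\le T$ by (7). Induction yields
$$u_n\ge c\varepsilon n\qquad(n\le T).\tag{11}$$

### B.3 The coefficients

**Lemma 13.** *There are constants $A,B\in(0,\infty)$ such that $e_n\sim1/(An)$ and the following holds. Along any sequence with $n\to\infty$, $\varepsilon\to0$, $\delta=o(\varepsilon)$ and $u_n\to0$,*
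$$Q(D_n,D_n)\sim Au_n^2,\qquad Q(\Delta_n,D_n)\sim Ae_nu_n,\qquad\gamma_n\sim B\varepsilon.$$

*Proof.* We use Harris' theorem in the following form [7]. Suppose that a Markov kernel $\hat K$ satisfies $\hat KU\le\alpha U+C$ with $U\ge1$ and $\alpha<1$. Suppose also that, on each sublevel set of $U$, its transition laws dominate a common nonzero measure. Then it has an invariant law $\hat\chi$, and there is $\rho<1$ with $|\hat K^jf-\hat\chi(f)|\le C\rho^jU$ whenever $|f|\le1$.

Take $\hat Kf=2K(hf)/h$, which is a Markov kernel because $\Lambda=1$, and take $U=V/h$. The drift condition follows from (5). The sublevel sets of $U$ are bounded. For $x$ in a bounded set, the density of $x+F+\xi$ is bounded below on a common compact interval in $(1,\infty)$, which gives the minorization. With $\chi=\hat\chi/h$, we obtain
$$|(2K)^jf-\chi(f)h|\le C\rho^jV\qquad(|f|\le1).\tag{12}$$

Fix $j$ and a continuous $f$ with $|f|\le1$. By (6)–(8), $u_{n-i}\to0$ for each $i\le j$. Hence $\mu_{n-i}$ and $\tilde\mu_{n-i}$ both converge weakly to $\mu$. By (10) and (11), $u_{n-j}/u_n\to1$ and $\varepsilon/u_n\to0$.

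Iterating (3) $j$ times gives
$$\langle f,D_n\rangle=\langle f_j,D_{n-j}\rangle+O(2^j\varepsilon),$$
where $|f_j|\le2^j$ and $f_j\to(2K)^jf$ locally uniformly. By (8) and (12),
$$\langle f,D_n\rangle/u_n=\chi(f)+O(\rho^j)+o(1).$$
Letting $j\to\infty$ shows that $D_n(x)\,dx/u_n\Rightarrow\chi$. The same argument, with (9), shows that $\Delta_n(x)\,dx/e_n\Rightarrow\chi$.

The moment bound (8) lets us integrate $\Psi$ against these limits. The assertions on $Q$ and $\gamma_n$ follow with
$$A=\iint\Psi(x+y)\,\chi(dx)\chi(dy),\qquad B=\mathbb E\big[Z^2Jh(F+F'+\xi)\big],\quad F,F'\sim\mu.$$
Finally, (9) becomes $e_{n+1}=e_n-(A+o(1))e_n^2$, so $e_n\sim1/(An)$. ∎

### B.4 The passage time

Put $\omega=\sqrt{AB}$ and $\tau=\pi/\omega$. From $u_0=0$ and $u_{n+1}\le u_n+Cu_n^2+C\varepsilon$, we get $u_n\le2C\varepsilon n$ for $n\sqrt\varepsilon\le1/(2C)$.

Fix a small $s_0>0$ and any $M$. Write $s=n\sqrt\varepsilon$ and $Y_n=u_n/\sqrt\varepsilon$. Lemma 13 holds along arbitrary sequences. Hence, uniformly over $s\ge s_0$ and $Y_n\le M$,
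$$Y_{n+1}-Y_n=\sqrt\varepsilon\,\big(AY_n^2-2Y_n/s+B+o(1)\big).$$
This is an Euler scheme for $Y'=AY^2-2Y/s+B$, whose solutions are
$$Y_\varphi(s)=\frac1{As}-\frac\omega A\cot(\omega s+\varphi),\qquad0<\omega s+\varphi<\pi.$$

Along a subsequence, the value of the scheme at $s_0$ converges to a point of $[0,2Cs_0]$. By Gronwall's inequality, the scheme then converges to the corresponding $Y_\varphi$ on compact intervals before its pole. The bound at $s_0$ forces $\cot(\omega s_0+\varphi)\to+\infty$, and hence $\varphi\to0$, as $s_0\to0$. Since $s_0$ is arbitrary,
$$u_{\lfloor s/\sqrt\varepsilon\rfloor}/\sqrt\varepsilon\ \longrightarrow\ \frac1{As}-\frac\omega A\cot(\omega s)\qquad(0<s<\tau).\tag{13}$$
This proves (ii). By (6), it also gives $\liminf\sqrt\varepsilon\,T\ge\tau$.

For the reverse bound, take $s\in(\tau/2,\tau)$ so close to $\tau$ that the limit in (13) exceeds a large $M$. For $n\ge\lfloor s/\sqrt\varepsilon\rfloor$ we have $e_n\le C\sqrt\varepsilon$. By (10) and induction, $u_{n+1}\ge u_n+cu_n^2$ from that time until $T$.

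Before $T$, the $u_n$ are bounded because $\tilde\mu_n\in\mathcal M$. So $1/u_n$ decreases by at least a fixed constant at each step. It follows that $\limsup\sqrt\varepsilon\,T\le\tau+C/M$. Letting $M\to\infty$ proves (i). ∎

## C Proof of Theorem 7

Along a path, $x=g(S_u)$ evolves by $x\mapsto g(x+W)$. Here $W$ is the independent contribution of the sibling and of the parent's own feature. At criticality, let
$$Pf(x)=\mathbb E\big[\mathbf 1\{x+W>1\}f(g(x+W))\big],\qquad W=F+\xi,\quad F\sim\mu.$$
The function $P^n1$ is nondecreasing, so $P^n1(0)$ is supermultiplicative in $n$. Define
$$q_0=\lim_n(P^n1(0))^{1/n}=\sup_n(P^n1(0))^{1/n},\qquad q=\max(q_0,1/2).$$

**Lemma 14.** *We have $q<1$, and $P^nV\le Cq^nV$ for all $n$.*

*Proof.* By (5), $P^kV\le4^{-k}V+C_1$ for all $k$ and some constant $C_1$. Choose $x_1$ with $V(x_1)\ge4C_1$.

By Lemma 5(ii), the event $W<1/4$ has positive probability. On this event, a step either is killed or lowers $\sqrt x$ by at least $1/2$. So there are $k\ge1$ and $\alpha\in(0,1)$ with $P^k1\le1-\alpha$ on $[0,x_1]$.

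Put $\gamma=\alpha/(2C_1)$ and $f=1+\gamma V$. On $[0,x_1]$ we have $P^kf\le(1-\alpha/2)f$. Elsewhere,
$$P^kf\le1+\gamma V/2\le\frac{1+\gamma/2}{1+\gamma}f.$$
Hence $q_0<1$.

For $x\le x_0$, monotonicity gives
$$P^n1(x)\le\frac{P^{n+1}1(0)}{\mathbb P(g(W)\ge x_0)}\le C_2q^n.$$
For $x>x_0$, equation (5) gives $PV\le V/4\le qV$. By induction, $P^n1\le C_2q^nV$ everywhere. Finally, $P^nV\le\frac14P^{n-1}V+CP^{n-1}1$, and the claim follows because $q\ge1/2$. ∎

The fraction of vertices at height $k\le d$ lies between $2^{-k}$ and $2^{1-k}$.

*Proof of (i).* The events $\{S_u>1\}$ are increasing in the independent variables $z_v^2$. By association and Lemma 5(iii), they hold at all heights at least $T$ on a given path with probability at least
$$\prod_{k\ge0}\big(1-\tfrac12(1.01)^{-k}\big)>0.$$
The vertices at height $T$ thus contribute a fraction of at least $c2^{-T}$. If $d<T$, the root alone contributes this much.

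Next, consider a leaf, and fix $j$ and $k_0$. Each of the first $k_0$ events on its path has probability at least $\mathbb P(\xi>1)$. Split the heights between $k_0$ and $T$ into blocks of length at most $j$.

Let $\pi_{j,k_0}$ be $P^j1(0)$ computed with $\mu_{k_0}$ in place of $\mu$. By monotonicity, all events in a block hold with probability at least $\pi_{j,k_0}$. By association, the whole path has probability at least $\pi_{j,k_0}^{T/j}$ times a positive constant that depends only on $j$ and $k_0$.

As $k_0\to\infty$, we have $\pi_{j,k_0}\to P^j1(0)$. Letting $j\to\infty$ shows that the leaves contribute at least $q_0^{(1+o(1))T}$. We take the larger of the two contributions and apply Theorem 6(i). ∎

*Proof of (ii).* Define $\hat P$ like $P$, using $\hat W=\hat F+(\sigma^2+\varepsilon)Z^2+\delta$ with $\hat F\sim\tilde\mu_n$, and the condition $x+\hat W\ge1-\eta$. By Theorem 6, $n<T$ eventually and $\hat W\Rightarrow W$.

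The law of $W$ has no atoms, and the laws in $\mathcal M$ have uniformly bounded exponential moments of $\sqrt F$. Hence $\hat P^jV\to P^jV$ locally uniformly for each fixed $j$. For large $x$ we use $\hat P^jV\le4^{-j}V+C_1$, which follows from (5). Together with Lemma 14, this gives
$$\limsup_{\varepsilon\to0}\ \sup_x\frac{\hat P^jV(x)}{V(x)}\le Cq^j.$$
Given $q'\in(q,1)$, choose $j$ with $Cq^j<q'^j$. For small $\varepsilon$ it follows that $\hat P^mV\le C'q'^mV$ for all $m$, where $C'$ depends only on $q'$.

Up to height $n$, all increments along a path are stochastically at most $\hat W$. The path from a vertex of height $k\le n$ starts from the law $\tilde\mu_{k-1}\in\mathcal M$. It therefore satisfies the condition with probability $O(q'^{\,n-k})$. The expected fraction is at most
$$2^{1-n}+\sum_{k\le n}2^{1-k}O(q'^{\,n-k})=O(q'^{\,n}).$$
Letting $q'\downarrow q$ completes the proof. ∎

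## D Proof of Theorem 9

(i) Since $S_v(\zeta)\ge\zeta_v^2$, the supremum in (MLFre) is at least $r^2\|\mathbf X_{G_v}\|_2^2$. Let $k$ be the least integer with $m=2^k-1\ge2/r^2$. Then $m\ge32$ and $2^k\le4.125/r^2$.

If $k\ge d$, the root alone gives $\mathcal R\ge2^{-k}$. Otherwise, let $v$ have height $k$. By Chebyshev's inequality, the first row of $\mathbf X_{G_v}$ has squared norm at least $m/2\ge r^{-2}$ with probability at least $3/4$. The test then fails at $v$ and at all its ancestors. Hence $\mathbb E\mathcal R\ge\frac342^{-k}\ge r^2/6$.

(ii) The outermost point of the ball has squared norm $\sigma^2+\varepsilon$. Apply Lemma 4 at this point, and then Theorem 7(i) with $\delta=0$. ∎

## E Proof of Theorem 10

(i) We first show that, for $s\ge0$ and all real $x$,
$$g(s+x)-g(s)-g'(s)x\le\frac{x^2}{\max(s,1)}.\tag{14}$$

- If $s\le1$, this follows from $g''\le1/2$.
- If $s>1$ and $s+x\ge0$, use $g(s+x)\le(\sqrt{s+x}-1)^2$. The left side is then at most $(\sqrt{s+x}-\sqrt s)^2/\sqrt s\le x^2/s$.
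- If $s>1$ and $s+x<0$, the left side is at most $|x|\le x^2/s$.

Every point of the ball has the form $\alpha\big((\|\mathbf o\|+r)\hat{\mathbf o}+\vartheta\big)$ with $0<\alpha\le1$, $\vartheta\perp\hat{\mathbf o}$ and $\|\vartheta\|\le\bar r$. Scaling by $\alpha$ cannot increase $S_v$. By Lemma 2(iii), it therefore suffices to prove
$$S_v(\mathbf z+\mathbf X^T\vartheta)\le\tfrac12\bar s_v+\tfrac12\big(s_v+4\langle\mathbf b_v,\vartheta\rangle\big).\tag{15}$$

Assume (15) for a child $u$ of $v$. Monotonicity and convexity of $g$, followed by (14), give
$$g\big(S_u(\mathbf z+\mathbf X^T\vartheta)\big)\le\tfrac12\Big(g(\bar s_u)+\frac{16\bar r^2\|\mathbf b_u\|^2}{\max(s_u,1)}\Big)+\tfrac12g(s_u)+2g'(s_u)\langle\mathbf b_u,\vartheta\rangle.$$
The feature at $v$ satisfies
$$(z_v+\langle\mathbf x_v,\vartheta\rangle)^2\le z_v^2+2z_v\langle\Pi\mathbf x_v,\vartheta\rangle+\bar r^2\|\Pi\mathbf x_v\|^2.$$
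Adding these bounds gives (15) at $v$, including the case of a leaf. Locality is clear from the algorithm.

(ii) Theorem 9(ii) gives the lower bound. By (15), every vertex rejected by Algorithm 1 is also rejected by (Ideal). It remains to bound $\mathbb E\mathcal R$ from above for Algorithm 1.

The vector $\mathbf z$ has i.i.d. $N(0,\sigma^2+\varepsilon)$ entries and is independent of $\Pi\mathbf X$. Since $g'(s)^2s=g(s)$, induction shows that
$$\mathbf b_v=\sum_{u\in G_v}\alpha_{vu}\Pi\mathbf x_u,\qquad\sum_u\alpha_{vu}^2=s_v,$$
with coefficients that depend only on $\mathbf z$. Thus $\|\mathbf b_v\|^2/s_v$ and $\|\Pi\mathbf x_v\|^2$ are both chi-squared with $N-1$ degrees of freedom. Such a variable exceeds $2N+3x$ with probability at most $e^{-x}$ [9].

Fix $s\in(0,\tau)$, and put $n=\lfloor s/\sqrt\varepsilon\rfloor<d$ and $\Gamma=2N+6n$. In a given subtree of height $n$, all these variables are at most $\Gamma$, except with probability $2^{n+1}e^{-2n}\le2q^n$. Set
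$$\delta=34\bar r^2\Gamma,\qquad\eta=2\bar r\sqrt\Gamma.$$
Since $\varepsilon\asymp r$ and $Nr\to0$, we have $\delta=O(Nr^2+r^{3/2})=o(\varepsilon)$ and $\eta\to0$.

Let $\tilde S_v$ be given by (1) with inputs $z_v^2+\delta$. Outside the exceptional event, $s_v\le\bar s_v\le\tilde S_v$ throughout the subtree. The test statistic is then at most $\tilde S_v+\eta\sqrt{\tilde S_v}$, so $v$ is rejected whenever $\tilde S_v<1-\eta$. By Theorem 7(ii),
$$\mathbb E\mathcal R\le q^{(s+o(1))/\sqrt\varepsilon}+2q^n.$$
Letting $s\uparrow\tau$ completes the proof. ∎

## F Proof of Theorem 11

(i) We may assume that $\eta\le1/4$. If $\|\theta\|=\sigma$, then $\mathbb ES_{\rm root}(\mathbf X^T\theta)\le2m_*+\sigma^2<14$. The function $\sqrt{S_{\rm root}}$ is convex and even, and it vanishes at $0$. Applying Markov's inequality along the $N$ coordinate axes shows that, for $M\ge1$,
$$\mathbb P\Big(\mathcal F\supseteq\mathbb B\big(0,\sigma/(M\sqrt N)\big)\Big)\ge1-14N/M^2.$$

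Suppose that $\mathcal F$ contains this ball and a point of norm $\sigma+\eta$. By convexity, it then contains a point of a fixed finite net of the sphere of radius $\sigma+\eta/2$. At each net point, $\mathbb ES_{\rm root}\to\infty$ by Lemma 5(iii), while $\operatorname{Var}\sqrt{S_{\rm root}}\le3$. So each net point lies in $\mathcal F$ with probability tending to $0$. Letting $M\to\infty$ proves the first claim.

By Lemma 5(ii) and Markov's inequality, $\sigma\mathbf y/\|\mathbf y\|\in\mathcal F$ with probability at least $\max\{\mu(\{0\}),1-14/w^2\}$. On this event, Lemma 2(ii) gives $\|\mathbf y/\lambda-\theta^*\|\le\|\mathbf y\|/\lambda-\sigma$. Hence $\|\theta^*\|\ge\sigma$.

(ii) Let $\mathcal N$ be a finite $r/4$-net of the sphere of radius $\sigma+r/4$. It meets every near-critical ball of radius $r$. Let $\mathcal R_n$ be the retained fraction when only vertices of height at most $n$ are tested.

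By Lemma 4, a rejected vertex $u$ has $S_u(\mathbf X^T\theta)\le1$ for some $\theta\in\mathcal N$. Therefore
$$\mathbb E\sup_{\mathbf o}|\mathcal R_n(\mathbf o)-\mathcal R(\mathbf o)|\le|\mathcal N|\sum_{k>n}\mu_k^{(\sigma+r/4)^2,0}(\{0\}).$$
By Lemma 5(iii), this tends to $0$ as $n\to\infty$, uniformly in $d$.

For fixed $n$, $\mathcal R_n(\mathbf o)$ is an affine function, with bounded coefficients, of an average over $2^{d-n}$ i.i.d. subtrees. The event that a given feature of a subtree is retained is semialgebraic in $\mathbf o$ and the columns of that subtree. For (Ideal), this uses the Tarski–Seidenberg theorem. A semialgebraic family has finite VC dimension [13], so it obeys the uniform law of large numbers. We let $d\to\infty$ and then $n\to\infty$.

(iii) Fix a small $r$, and cover the sphere of radius $\sigma+r/2$ by at most $(C/r)^N$ balls of radius $r$ centered on it. These balls are near-critical. By (i), with probability tending to $1$, every dual optimum equals $\alpha\theta$ for some $\alpha\in[0,1]$ and some $\theta$ on this sphere.

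Since $S_v(\alpha\mathbf z)\le S_v(\mathbf z)$, Lemma 2(iii) shows that every feature that is ever active is retained by (Ideal) for one of these balls. By Theorem 10(ii), for large $d$ the expected fraction of features so retained is at most $(C/r)^Ne^{-c/\sqrt r}$. This tends to $0$ with $r$. ∎
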